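# Horizon-free Self-Play in Markov Games without the Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic reinforcement learning (RL) can be *horizon-free*: when the total reward is at most one, the number of episodes need not grow polynomially with the horizon $H$. Separately, a zero-sum Markov game can be learned at a cost proportional to the sum $A+B$ of the numbers of actions, instead of their product. It has not been known whether one algorithm can have both properties. We show that it can, but only by giving up the rate $1/\epsilon^2$. For time-homogeneous games with rewards in $[0,1/H]$ and any fixed number $S\ge3$ of states, the minimax number of episodes needed to find an $\epsilon$-Nash equilibrium is
$$\tilde\Theta\big((A+B)\min\{A,\,B,\,H,\,1/\epsilon\}\,/\,\epsilon^2\big).$$
Our algorithm is also horizon-free and linear in $A+B$ with polynomial dependence on $S$, at a higher power of $1/\epsilon$. It combines (1) *exponential-moment certificates*, which control policy noise and transition noise together, with (2) a *random clock* in place of the deadline, for which we prove a nearly first-order error bound.

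## 1 Introduction

Markov games (Shapley, 1953) are the basic model of competitive RL, and two obstacles dominate their sample complexity. The first is the *curse of horizon* (Jiang and Agarwal, 2018). It has been removed for time-homogeneous Markov decision processes (MDPs) (Wang et al., 2020; Zhang et al., 2021), and for games by a method that pays for all $AB$ joint actions (Li and Yang, 2023). The second is this dependence on joint actions, the *curse of multiagents*. It is removed by running adversarial learners against each other (Bai et al., 2020; Jin et al., 2021; Li et al., 2022), but all of these methods pay a polynomial in $H$. This leaves the following question.

> *Can a Markov game be learned with neither curse, and if so, at what cost?*

We show that both curses can be removed and that, for a fixed number of states, the cost is one factor of $1/\epsilon$ up to logarithms. Our algorithm is called **H**orizon-**F**ree **C**ertified **S**elf-**P**lay (HF-CSP).

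Our question is motivated by the work of Ji et al. (2023), who showed that adversarial learning with stochastic policies can be horizon-free. They drive exponential weights by one-step quantities instead of action values. They also merge policy noise and transition noise into one martingale, which they control through its higher moments. Their algorithm does not apply here, because an opponent changes the transitions as well as the rewards, but both principles have analogues in ours. We drive exponential weights by one-step temporal differences, and we collect all moments of the merged noise in a single exponential moment.

A new difficulty then appears. The matrix game played at a state changes with the remaining time, so there are $H$ games to solve at each state. We prove that solving about $1/\epsilon$ of them is both sufficient and necessary. Our contributions are as follows.

- We give a self-play algorithm that outputs Markov policies and uses $\mathrm{poly}(S,1/\epsilon,\log H)\cdot\tilde O(A+B)$ episodes, without a simulator. To our knowledge it is the first to avoid both curses.
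- We show that replacing the deadline by $L$ geometric phases changes the value by $\tilde O(1/L)$ for fixed $S$, where the classical estimate is $1/\sqrt L$. This gives the sample complexity $\tilde O((A+B)\min\{H,1/\epsilon\}/\epsilon^2)$.
- We prove a lower bound with three states. Together with the upper bounds, it determines the minimax sample complexity in $A$, $B$, $H$ and $\epsilon$.

**Notation.** Let $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. The largest and smallest coordinates of $v$ are $\max v$ and $\min v$. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides powers of $\log(SABH/(\epsilon\delta))$. When $S$ is said to be fixed, constants and these powers may depend on $S$.

## 2 Related Work

**Self-play in Markov games.** In our normalization, Nash-VI (Liu et al., 2021) uses $\tilde O(HSAB/\epsilon^2)$ episodes and V-learning (Jin et al., 2021) uses $\tilde O(H^3S(A+B)/\epsilon^2)$. Given a generative model, Li et al. (2022) use $\tilde O(HS(A+B)/\epsilon^2)$ batches of $H$ samples. These results allow time-inhomogeneous transitions, for which the last bound is optimal. Chen et al. (2026) survey this area. Regret against an unobserved opponent (Tian et al., 2021; Liu et al., 2026) is a different objective, which we do not study.

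**Horizon-free RL.** Horizon-free bounds are known for tabular MDPs (Wang et al., 2020; Zhang et al., 2021, 2022) and for linear mixture MDPs with fixed rewards (Zhou and Gu, 2022) or adversarial rewards (Ji et al., 2023). They share one estimated model across all steps. A learner that cannot afford to try every joint action has no such model. Our sampler borrows from Zhang et al. (2022) a pigeonhole argument for reaching a state early.

**Fixed points, time discretization and bandits.** Our elimination of candidate values adapts the balanced-point method of Chen, Li and Yannakakis (2024) for $\ell_\infty$ contractions. The random clock is a form of the implicit Euler scheme, whose $1/\sqrt L$ error bound goes back to Crandall and Liggett (1971). Stacked discounted approximations were used in RL by Chen, Luo and Rosenberg (2022). Our sharper bound reduces to a question about martingales with few values at each time, a class studied by Sonin (1987) and Gordon and Sonin (2009). Our stage test is related to log-barrier bandit algorithms (Wei and Luo, 2018; Zimmert and Marinov, 2024), and its resets play the role of the increasing learning rates of Lee et al. (2020).

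## 3 Preliminaries

### 3.1 Time-homogeneous Markov games

A game has a state space $\mathcal S$ of size $S$, action sets $\mathcal A$ and $\mathcal B$ of sizes $A$ and $B$, a horizon $H$ and an initial state $s_1$. At step $h\in[H]$ the players simultaneously choose $a_h$ and $b_h$. Player 1 receives $r(s_h,a_h,b_h)$, and the next state is drawn from $\mathbb P(\cdot|s_h,a_h,b_h)$. Both $r$ and $\mathbb P$ are unknown, and neither depends on $h$. We use the normalization of Ji et al. (2023).

**Assumption 3.1 (Uniform reward).** $0\le r(s,a,b)\le 1/H$ for all $(s,a,b)$.

Put $r_1=r$ and $r_2=1/H-r$. Player $i$ maximizes the sum of $r_i$, and the two returns add up to one.

### 3.2 Value and sample complexity

Let $V^{\mu,\nu}$ be the expected return of player 1 under policies $\mu$ and $\nu$, which may depend on the history. Define
$$\mathrm{Gap}(\hat\mu,\hat\nu)=\sup_\mu V^{\mu,\hat\nu}-\inf_\nu V^{\hat\mu,\nu}.$$
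In self-play the learner chooses both actions, and every episode starts at $s_1$. Let $K^*(S,A,B,H,\epsilon)$ be the least number of episodes with which some learner achieves $\mathrm{Gap}\le\epsilon$ with probability at least $0.9$ in every game.

### 3.3 Topical maps and random clocks

A map $\Psi:\mathbb R^S\to\mathbb R^S$ is *topical* if it is monotone and commutes with adding scalars. Equivalently,
$$\max(\Psi(v)-\Psi(v'))\le\max(v-v')\quad\text{for all }v,v'.\tag{3.1}$$
We call it *admissible* if in addition $0\le\Psi(0)\le1/H$. The Shapley operator of the game is admissible, and its iterate $\Psi^H(0)$ is the value.

Fix $L\in[H]$ and let $\lambda=L/H$. The *random clock* starts at $L$. After each step it decreases by one with probability $\lambda$, until it reaches zero. One level of the clock, called a *layer*, corresponds to the *resolvent* $\mathcal J(w)$. This is the unique solution $v$ of the contraction equation
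$$v=\Psi\big((1-\lambda)v+\lambda w\big).$$
By (3.1), $\mathcal J$ is topical, it increases when $\Psi$ increases, and $0\le\mathcal J(0)\le1/L$. Hence $0\le\mathcal J^\ell(0)-\mathcal J^{\ell-1}(0)\le1/L$.

A *clock policy* draws a joint action from a distribution $\sigma_\ell(s)$ when the state is $s$ and the clock shows $\ell\ge1$. It plays a fixed joint action when the clock shows zero.

## 4 The Proposed Algorithm

HF-CSP solves the layers one at a time and records certificates for both players. If the certified values nearly add up to one, it stops. Otherwise it has found a policy that leads to poorly sampled parts of the game, and it uses that policy to collect samples in later passes.

Let $\epsilon,\delta\in(0,1)$, and let $\iota=C_0\log(2SABH/(\epsilon\delta))$ for a large absolute constant $C_0$. With $C$ the constant in Theorem 5.2, define
$$\mathrm{err}(L)=\min\big\{L^{-1/2},\ (C\log 2L)^{CS^2}/L\big\}.$$
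Let $L_0$ be the least integer with $L_0\ge64S^2/\epsilon$ and $\mathrm{err}(L_0)\le\epsilon$. Set $L=L_0$ if $L_0\le H/2$, and $L=H$ otherwise. The other parameters are
$$\alpha=\frac{\epsilon}{24\iota},\qquad R=\frac{144(A+B)\iota^3}{\epsilon},\qquad M=\lceil S^2\iota\rceil,$$
$$Q=\Big\lceil6S^2\log\frac{8H}\epsilon\Big\rceil,\qquad K_0=\Big\lceil\frac{12000\,S^4M(R+\iota ML)}{\epsilon}\Big\rceil .$$

**Algorithm 1: HF-CSP**

1. Give both players the trivial certificates. Let the library $\Pi$ contain one arbitrary clock policy.
2. For pass $j=1,\dots,M$:
   - Set $v^0=(v^0_1,v^0_2)=0$. For $\ell=1,\dots,L$, run Algorithm 3 on $v^{\ell-1}$ to obtain $(v^\ell,\sigma_\ell,n_\ell)$.
   - If $v_1^L(s_1)+v_2^L(s_1)\ge1-5\epsilon$, return the two greedy policies.
   - Add the clock policy $\pi^j=(\sigma_\ell)_{\ell\in[L]}$ to $\Pi$.

The lemmas below hold on an event $\mathcal E$ of probability at least $1-\delta$, specified at the start of Appendix A.

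### 4.1 Exponential-moment certificates

A *certificate* for player $i$ is a tuple $(s,u,c,\mu)$, where $u\in\mathbb R^S$, $c\in\mathbb R$, and $\mu$ is a mixed action of that player. It is *valid* if, against every action of the other player,
$$\mathbb E\exp\big(\epsilon\,[\,r_i(s,a,b)+u(s')-c\,]\big)\ge1.\tag{4.1}$$
The expectation is over the action drawn from $\mu$ and the next state $s'$ together. The *trivial* certificates, one for each state with $u=0$ and $c=0$, are always valid.

The certificates of player $i$ define a topical map that is known to the learner:
$$\Psi_i(v)(s)=\max_{(s,u,c,\mu)}\ \{c+\min(v-u)\}.$$
Validity forces $c\le1/H+\max u$, so $\Psi_i$ is admissible when all certificates are valid. At step $h$ and state $s$, the *greedy policy* plays the mixed action of a certificate that attains $\Psi_i(v)(s)$ for $v=\Psi_i^{H-h}(0)$.

**Lemma 4.1.** If all certificates are valid, the greedy policy of player $i$ earns at least $\Psi_i^H(0)(s_1)-\epsilon/8$ against every opponent.

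### 4.2 Exponential weights on temporal differences

In the stage test, each player tries to keep the other player's cumulative temporal difference small. When one of them fails, the other receives a certificate.

**Algorithm 2: Stage test at $s$**, with inputs $u_i\in[0,2]^S$ and $c_i\in[0,2]$ for $i=1,2$

1. For every action of either player, set a weight $y=1$ and a counter $m=0$.
2. At the $t$-th sample offered by the sampler of Section 4.4:
   - Draw $a_t$ and $b_t$ independently, with probabilities proportional to $1/y$.
   - Observe the reward and the next state $x_t$. Let $z_{i,t}=r_i(s,a_t,b_t)+u_i(x_t)-c_i$.
   - Multiply $y(a_t)$ by $e^{\alpha z_{2,t}}$ and $y(b_t)$ by $e^{\alpha z_{1,t}}$.
   - If an action has $y\ge e^{m+1}$, reset its $y$ to $1$ and increase its $m$ by one.
   - If $m(b)\ge1$ for all $b\in\mathcal B$, return the certificate $(s,u_1,c_1,\mu)$ for player 1. Here $\mu$ is the weighted average of the past actions $a_t$, with weights $\omega_t=(\sum_b1/y_t(b))^{-1}$, and $y_t$ denotes the weights before sample $t$. Apply the symmetric rule for player 2.
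3. If the sampler runs out, the test *stalls*. Return the number $n$ of samples and the empirical distribution $\sigma$ of the pairs $(a_t,b_t)$, chosen arbitrarily if $n=0$.

**Lemma 4.2.** On $\mathcal E$, every returned certificate is valid, and every stalled test satisfies $\sum_{t\le n}(z_{1,t}+z_{2,t})\le R$.

### 4.3 Solving one layer

A point $v=(v_1,v_2)\in\mathbb R^{2S}$ divides space, up to null sets, into the *orthant* $\{x:x\ge v\}$ and the $2S$ *sectors*
$$Z_{i,s}(v)=\{x:\ x_i(s)-v_i(s)=\min(x-v)\le0\}.$$
We call $v$ *balanced* for a set $\mathcal C$ if these $2S+1$ parts cut $\mathcal C$ into equal volumes.

**Algorithm 3: Layer solver**, with input $w=(w_1,w_2)$

1. Set $\mathcal C=[0,2]^{2S}$. Repeat $Q$ times:
   - Choose $v\in[0,2]^{2S}$ balanced for $\mathcal C$.
   - Run Algorithm 2 at every state $s$, with $u_i=(1-\lambda)v_i+\lambda w_i$ and $c_i=v_i(s)$.
   - If some test returns a certificate, say for player $i$ at state $s$, record it and remove $Z_{i,s}(v)$ from $\mathcal C$.
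   - If all tests stall, store $v$ with their outputs $(\sigma(s),n(s))_{s\in\mathcal S}$, and remove the orthant from $\mathcal C$.
2. Return a stored triple $(v,\sigma,n)$ with $v_i\le\mathcal J_i(w_i)+\epsilon/L$ for $i=1,2$, where $\mathcal J_i$ is the resolvent of the current $\Psi_i$.

**Lemma 4.3.** Balanced points exist. On $\mathcal E$, the triple required in Step 2 exists, and $v_i^\ell\le\mathcal J_i^\ell(0)+\ell\epsilon/L$ in every pass.

### 4.4 Collecting samples

A test may need many visits to $s$ in one episode. Because the transitions are homogeneous, a visit at any step can serve any layer. Let $W=\lfloor H/(8S)\rfloor$. For each test, the sampler runs $K_0$ episodes, each in two parts.

*Entry.* Draw $\pi\in\Pi$ and a pair $0\le i\le i'\le S$ uniformly. Run $\pi$, but after step $3Wi$ advance its clock by $3W(i'-i)$ extra steps without acting. Entry succeeds if $s_h=s$ for some $h\le H-2W$.

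*Rounds.* After entry, play rounds until their total cost in this episode is at least one. A round consists of one test sample, which leads to some state $x$, followed by a *return routine* $(\pi,\ell)\in\Pi\times\{0,\dots,L\}$. The routine runs $\pi$ with its clock set to $\ell$ until the state is $s$, for at most $W$ steps. The cost of the round is its length divided by $W+1$ if it ends at $s$, and one otherwise. All rounds together take at most $2W+1$ steps, so they fit in the episode.

After outcome $x$, the sampler picks the routine with the smallest index
$$(\text{total cost}-\iota)/(\text{number of uses}).$$
Only rounds of the current test with outcome $x$ are counted, and an unused routine has index $-\infty$.

Two quantities describe the quality of the library, and they are used only in the analysis. Let $\kappa(x,s)$ be the least expected cost of a round with outcome $x$, over all return routines. Let $q(s)$ be the largest probability with which a policy in $\Pi$ visits $s$ within $H+W$ steps, if the episode were allowed to continue that long.

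**Lemma 4.4.** On $\mathcal E$, if $q(s)\ge\epsilon/(2S)$ and a test at $s$ stalls with output $(\sigma,n)$, then
$$n\cdot\mathbb E_{x\sim\mathbb P(\cdot|s,\sigma)}\,\kappa(x,s)\ \ge\ \frac{K_0\,q(s)}{48S^2M}.$$

## 5 Main Results

### 5.1 Sample complexity of HF-CSP

**Theorem 5.1.** With probability at least $1-\delta$, Algorithm 1 returns Markov policies with $\mathrm{Gap}\le10\epsilon$. It uses
$$\tilde O\Big(\frac{S^{11}L(A+B)}{\epsilon^2}+\frac{S^{13}L^2}{\epsilon}\Big)$$
episodes, where
$$L\le\min\Big\{H,\ O\Big(\frac{S^2}{\epsilon^2}\Big),\ \frac{(2S\log(3/\epsilon))^{O(S^2)}}{\epsilon}\Big\}.$$
In particular, the number of episodes is $\mathrm{poly}(S)\cdot\tilde O((A+B)\epsilon^{-4}+\epsilon^{-5})$. For fixed $S$, it is $\tilde O((A+B)\min\{H,1/\epsilon\}/\epsilon^2)$.

The choice of $L$ rests on the following deterministic result.

**Theorem 5.2 (Clock error).** There is an absolute constant $C$ such that, for every admissible $\Psi$ and every $L\le H/2$,
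$$\|\Psi^H(0)-\mathcal J^L(0)\|_\infty\le\min\big\{L^{-1/2},\ (C\log2L)^{CS^2}/L\big\}.$$

When one player has few actions, it is cheaper to estimate the whole model. Horizon-free bounds of this kind are due to Li and Yang (2023). For completeness we prove the form that we need, using a variant of Nash-VI.

**Proposition 5.3.** $K^*(S,A,B,H,\epsilon)=\tilde O(S^2AB/\epsilon^2)$.

### 5.2 Hardness Results

**Theorem 5.4.** Let $S\ge3$, $A,B\ge2$, $H\ge4$ and $\epsilon\le2^{-13}$. Then
$$K^*(S,A,B,H,\epsilon)=\Omega\big((A+B)\min\{A,B,H,1/\epsilon\}/\epsilon^2\big).$$
This holds even if $r$ is known and each episode is replaced by $H$ calls to a generative model.

Since $(A+B)\min\{A,B\}=\Theta(AB)$, the upper and lower bounds match.

**Corollary 5.5.** For every fixed $S\ge3$, in the range of Theorem 5.4,
$$K^*(S,A,B,H,\epsilon)=\tilde\Theta\Big(\min\Big\{\frac{AB}{\epsilon^2},\ \frac{H(A+B)}{\epsilon^2},\ \frac{A+B}{\epsilon^3}\Big\}\Big).$$

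**Remark 5.6.** A learner must therefore pay for the joint actions, for the horizon, or for a third power of $1/\epsilon$. A matrix game ($H=1$) needs only $\tilde O((A+B)/\epsilon^2)$ samples. Long-horizon games are thus strictly harder than one-step games, in contrast to the relation between MDPs and bandits.

**Remark 5.7.** The bounds match only for fixed $S$, because the power of the logarithm in Theorem 5.2 grows with $S$. If polynomial dependence on $S$ is required, we show only that the best exponent of $1/\epsilon$ lies between $3$ and $5$. We have not optimized the powers of $S$. Algorithm 3 computes volumes in dimension $2S$, and we make no claim about running time.

## 6 Proof Overview

We prove Theorem 5.1 here from the stated lemmas. The two returns add up to one, so Lemma 4.1 gives
$$\mathrm{Gap}\le\frac\epsilon4+\underbrace{\sum_i\big(\mathcal J_i^L(0)-\Psi_i^H(0)\big)(s_1)}_{I_1}+\underbrace{\sum_i\big(v_i^L-\mathcal J_i^L(0)\big)(s_1)}_{I_2}+\underbrace{1-\sum_iv_i^L(s_1)}_{I_3}.$$

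**Bounding $I_1$.** If $L=H$, then $\mathcal J_i=\Psi_i$ and $I_1=0$. Otherwise we apply Theorem 5.2 to the learner's own maps $\Psi_i$ and obtain $I_1\le2\epsilon$.

The lifetime of the clock fluctuates by a fraction $1/\sqrt L$ of the horizon, which explains the classical error. Our improvement uses the fact that the increments $\mathcal J^\ell(0)-\mathcal J^{\ell-1}(0)$ take at most $S$ values in each layer. By convex duality, the error is controlled by a martingale that is penalized for straying from these values. The potential functions of this martingale form an increasing chain of convex functions with few corners, and Lemma C.2 shows that such chains are short.

**Bounding $I_2$.** Lemma 4.3 gives $I_2\le2\epsilon$.

**Bounding $I_3$.** The stopping rule gives $I_3\le5\epsilon$, so it remains to show that the algorithm stops. A stalled test says that the uncertified part of the value decreases by about $R/n$ at most per step along $\pi^j$. If $I_3$ is large, then $\pi^j$ spends much of its time where $n$ is small. By Lemma 4.4, it must then enter some state, or return to it, much more effectively than the library can. This can happen only a few times.

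**Lemma 6.1.** On $\mathcal E$, Algorithm 1 stops within $M$ passes.

Adding the terms gives $\mathrm{Gap}\le10\epsilon$. There are at most $MLQS$ tests of $K_0$ episodes each, which is the stated total. The bounds on $L$ follow from $L\le\min\{H,2L_0\}$. For fixed $S$ they give $L^2/\epsilon=\tilde O(L/\epsilon^2)$, which proves the last claim of the theorem. $\square$

## 7 Conclusion

We studied self-play in time-homogeneous zero-sum Markov games. The curses of horizon and of multiagents can be removed together, and for a fixed number of states the optimal cost of doing so is $\tilde\Theta((A+B)/\epsilon^3)$ episodes. Three questions remain open: the best exponent of $1/\epsilon$ under polynomial dependence on $S$, an efficient implementation, and the extension to general-sum games.

## Appendix A. Proof of Lemmas in Section 4 and Section 6

The event $\mathcal E$ is the intersection, over all tests, of the events marked $(\ast)$ below. Conditionally on the history before its test, each marked event fails with probability at most $3e^{-\iota}$. Since $L\le H$, their number is bounded by a fixed polynomial in $S,A,B,H,1/\epsilon$ and $\iota$. Thus $\Pr(\mathcal E)\ge1-\delta$ when $C_0$ is large enough.

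### A.1 Proof of Lemma 4.1

Let $V_h=\Psi_i^{H-h+1}(0)$. The certificate used at $(h,s)$ satisfies $V_{h+1}(s')-V_h(s)\ge u(s')-c$ for every $s'$. By (4.1), against any opponent,
$$\exp\Big(\epsilon\sum_{h'<h}r_i(s_{h'},a_{h'},b_{h'})+\epsilon V_h(s_h)\Big)$$
is a submartingale. The return $G\in[0,1]$ therefore satisfies $\mathbb Ee^{\epsilon G}\ge e^{\epsilon V_1(s_1)}$. Hoeffding's lemma gives $\log\mathbb Ee^{\epsilon G}\le\epsilon\,\mathbb EG+\epsilon^2/8$, and the claim follows. $\square$

### A.2 Proof of Lemma 4.2

By symmetry, it suffices to consider $z_t=z_{1,t}\in[-3,3]$ and the weights on $\mathcal B$. Action $b$ is drawn with probability $\omega_t/y_t(b)$.

*Stalled tests.* While the test runs, some action has $m=0$ and hence $y<e$, so $\omega_t<e$. An action with $y_t(b)\ge e^\iota$ is then drawn with probability at most $e^{1-\iota}$. Assume, for each $t$ and $b$, that this does not happen $(\ast)$.

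Then $\log y(b)\le\iota+1$ at all times, so $m(b)\le\iota+1$. The resets divide the plays of $b$ into at most $\iota+2$ stretches, and $\alpha\sum z_t\le\iota+1$ on each stretch. Hence $\sum_tz_t\le6B\iota^2/\alpha=144B\iota^3/\epsilon$. Adding the bound for the other player gives $R$.

*Validity.* Let $\psi(z)=\exp(11\iota(e^{\alpha z}-1))-1$. For $b\in\mathcal B$ and an integer $1\le m\le\iota+1$, put
$$\theta_t=\mathbb 1\{b_t=b\}\min\{1,\,y_t(b)e^{-m-1}\}.$$
Let $\mathbb E_t$ condition on the past and on $a_t$. Since $e^{\theta x}\le1+\theta(e^x-1)$ for $\theta\in[0,1]$, the process
$$\exp\Big(11\iota\sum_t\theta_t(e^{\alpha z_t}-1)-\sum_t\mathbb E_t[\theta_t\psi(z_t)]\Big)$$
is a supermartingale. By Lemma C.1 it stays below $e^\iota$ $(\ast)$.

Suppose a certificate is returned, and let $m\ge1$ be the final counter of $b$. Then $y_t(b)<e^{m+1}$ throughout. Summing the changes of $y(b)$ between resets gives
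$$\sum_{t:\,b_t=b}y_t(b)(e^{\alpha z_t}-1)\ge\sum_{j=1}^m(e^j-1)-1\ge e^m-2\ge e^m/4.$$
Therefore $\sum_t\mathbb E_t[\theta_t\psi(z_t)]\ge11\iota/(4e)-\iota\ge0$. Also
$$\mathbb E_t[\theta_t\psi(z_t)]=e^{-m-1}\omega_t\,\mathbb E[\psi(z)\mid a_t,b],$$
so $\mathbb E_{\mu,b}\,\psi(z)\ge0$.

Finally, $\psi'(z)=11\iota\alpha\,e^{g(z)}$, where $g(z)=\alpha z+11\iota(e^{\alpha z}-1)$. We have $g(0)=0$ and $g'\le23\iota\alpha\le\epsilon$ on $[-3,3]$. Thus $g(z)\le\epsilon z$ for $z\ge0$ and $g(z)\ge\epsilon z$ for $z\le0$. Integrating from zero gives $\psi(z)\le(11\iota\alpha/\epsilon)(e^{\epsilon z}-1)$. Hence $\mathbb E_{\mu,b}\,e^{\epsilon z}\ge1$, which is (4.1). $\square$

### A.3 Proof of Lemma 4.3

*Balanced points.* Consider the points $v\in[0,2]^{2S}$ for which every sector holds at most a fraction $1/(2S+1)$ of $\mathcal C$. These fractions are continuous in $v$, so the set of such points is compact. It contains $0$. Choose $v$ in it with the largest coordinate sum.

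The orthant of $v$ holds positive volume, so every coordinate of $v$ is below $2$. Raising one coordinate enlarges its own sector and shrinks the others. By maximality, every sector holds exactly the fraction $1/(2S+1)$.

*The returned triple.* We use induction on $\ell$. Let $\tau=\epsilon/L$, and let $v_i^*=\mathcal J_i(w_i)$ at the end of the call. Adding certificates only increases $\mathcal J_i$, so the induction hypothesis gives
$$0\le v_i^*\le\mathcal J_i^\ell(0)+(\ell-1)\tau.$$
The cube $\mathcal K=\{x:\ v^*+(1-\lambda/2)\tau\le x\le v^*+\tau\}$ therefore lies in $[0,2]^{2S}$. Its side is $\epsilon/(2H)$.

Suppose that some $x\in\mathcal K$ lies in a removed sector $Z_{i,s}(v)$. Let $\Delta=x_i(s)-v_i(s)\le0$. Then $v_i^*-v_i\ge\Delta-\tau$, and the recorded certificate gives
$$v_i^*(s)\ge v_i(s)+(1-\lambda)(\Delta-\tau)\ge x_i(s)-(1-\lambda)\tau.$$
This contradicts $x\in\mathcal K$.

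The final volume of $\mathcal C$ is at most $2^{2S}e^{-Q/(3S)}\le(\epsilon/(4H))^{2S}$, which is less than the volume of $\mathcal K$. So $\mathcal K$ meets a removed orthant. The corresponding stored point satisfies $v\le v^*+\tau$, and this also completes the induction. $\square$

### A.4 Proof of Lemma 4.4

*Entry.* We first show that entry succeeds with probability $p\ge q(s)/(3S^2M)$. Take $\pi\in\Pi$ attaining $q(s)$ and condition on its clock, so that the states form a Markov chain. Visits by step $H-2W$ are successes for the pair $(0,0)$.

If the first visit comes later, then two of the states $s_{3Wi+1}$, $0\le i\le S$, coincide before it. For $i<i'$, let $F$ be the event of a visit between steps $3Wi'+1$ and $H+W$. By the Markov property,
$$\Pr(s_{3Wi+1}=s_{3Wi'+1},\,F)\le\sum_x\Pr(s_{3Wi+1}=x)\Pr(F\mid s_{3Wi'+1}=x).$$
The right side is at most the success probability for the pair $(i,i')$, which skips at least $3W$ steps. So the success probabilities of the pairs sum to at least $q(s)$. There are at most $3S^2$ pairs and $M$ policies, which proves the bound on $p$.

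*Rounds.* Write $\bar\kappa=\mathbb E_{x\sim\mathbb P(\cdot|s,\sigma)}\kappa(x,s)$. Lemma C.1 gives the following events $(\ast)$.

- At least $K_0p/2-\iota$ entries succeed.
- For each $x$, the index of the best return routine is always at most $2\kappa(x,s)$.
- $\sum_{t\le n}\kappa(x_t,s)\le2n\bar\kappa+\iota$.

By the second event, a routine is chosen after $x$ only when its index is at most $2\kappa(x,s)$. Its total cost after $x$ is thus at most $2\kappa(x,s)$ per use, plus $\iota+1$. There are at most $2SML$ pairs of an outcome and a routine. Each successful entry is followed by a total cost of at least one, so
$$K_0p/2-\iota\le2\sum_t\kappa(x_t,s)+4\iota SML\le4n\bar\kappa+6\iota SML.$$
Since $p\ge\epsilon/(6S^3M)$, we have $K_0p\ge28\iota SML$. Hence $n\bar\kappa\ge K_0p/16$. $\square$

### A.5 Proof of Lemma 6.1

Let $\kappa_j$ and $q_j$ refer to the library used in pass $j$. Then $\kappa_j\in[1/(W+1),1]$ is nonincreasing in $j$, and $q_j$ is nondecreasing. Call pass $j$ *quiet* if, for all $x$ and $s$,
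$$\kappa_{j+1}(x,s)\ge\kappa_j(x,s)/2\quad\text{and}\quad q_{j+1}(s)\le2\max\{q_j(s),\epsilon/(2S)\}.$$
At most $S^2\log_2(W+1)+S\log_2(2S/\epsilon)<M$ passes are not quiet. It suffices to show that a quiet pass satisfies the stopping rule. Fix a quiet pass $j$, and call $s$ *rare* if $q_j(s)<\epsilon/(2S)$.

*Step 1: a drift inequality.* Let $\varphi_\ell=\ell/L-v_1^\ell-v_2^\ell\le1$ and $\bar\varphi_\ell=(1-\lambda)\varphi_\ell+\lambda\varphi_{\ell-1}$. In the stalled test at $s$ that belongs to $v^\ell$, we have
$$\zeta_t:=\bar\varphi_\ell(x_t)-\varphi_\ell(s)=-(z_{1,t}+z_{2,t}).$$
So $\sum_t\zeta_t\ge-R$ by Lemma 4.2. In every test, the martingale $\prod_te^{\zeta_t}/\mathbb E[e^{\zeta_t}|a_t,b_t]$, with $\zeta_t=-(z_{1,t}+z_{2,t})$, stays below $e^\iota$ $(\ast)$. Hence $\sum_t\log\mathbb E[e^{\zeta_t}|a_t,b_t]\ge-2R$.

If $s$ is not rare, then $n_\ell(s)\ge1$ by Lemma 4.4, and Jensen's inequality gives
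$$\mathbb E_{\sigma_\ell(s)}e^{\zeta}\ge e^{-2R/n_\ell(s)}\ge1-2R/n_\ell(s).$$
Let $(s',\ell')$ be the state and clock after one step of $\pi^j$ from $(s,\ell)$. Convexity of the exponential and $\varphi_\ell\le1$ yield
$$e^{\varphi_\ell(s)}\le\mathbb E\,e^{\varphi_{\ell'}(s')}+6R/n_\ell(s).\tag{A.1}$$

*Step 2: summing the errors.* Run $\pi^j$ without a deadline. After a visit to $s$ at step $h$, its continuation is a return routine of the next library. So $\kappa_{j+1}(s_{h+1},s)$ is at most the conditional expectation of $\min\{1,T_h/(W+1)\}$, where $T_h$ is the time until the next visit.

Over the visits with $h\le H+W$, these minima sum to at most $1+(H+W)/(W+1)\le10S$. The sum is empty unless $s$ is visited. Therefore
$$\mathbb E\sum_{h\le H+W}\mathbb 1\{s_h=s\}\,\kappa_{j+1}(s_{h+1},s)\le10S\,q_{j+1}(s).$$
If $s$ is not rare, Lemma 4.4 and quietness give
$$\frac1{n_\ell(s)}\le\frac{192S^2M}{K_0\,q_{j+1}(s)}\ \mathbb E_{x\sim\mathbb P(\cdot|s,\sigma_\ell(s))}\,\kappa_{j+1}(x,s).$$
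Summing over $s$, the error terms in (A.1) have expected total at most $6R\cdot1920S^4M/K_0\le\epsilon$ over the first $H+W$ steps.

*Step 3: stopping.* Stop $\pi^j$ when its clock reaches zero, when it meets a rare state, or after $H+W$ steps. By quietness, it meets a rare state within $H+W$ steps with probability at most $\epsilon$.

If $L=H$, the clock lasts exactly $H$ steps. Otherwise its lifetime has mean $H$ and variance at most $H^2/L$. By Chebyshev's inequality, it exceeds $H+W$ with probability at most $64S^2/L\le\epsilon$.

Since $\varphi_0=0$ and $\varphi_\ell\le1$, iterating (A.1) gives
$$e^{\varphi_L(s_1)}\le1+2(e-1)\epsilon+\epsilon\le1+5\epsilon.$$
Thus $\varphi_L(s_1)\le5\epsilon$, which is the stopping rule. $\square$

## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 5.2

Let $a_n=\Psi^n(0)$ and $b_\ell=\mathcal J^\ell(0)$. The map $v\mapsto1/H-\Psi(-v)$ is also admissible, and its two sequences are $n/H-a_n$ and $\ell/L-b_\ell$. It therefore suffices to bound $E(H,L)$ from above, where
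$$E(n,\ell)=L\max(b_\ell-a_n).$$

*Step 1: a scalar recursion.* Let $g_\ell=L(b_\ell-b_{\ell-1})\in[0,1]^S$. Let $Y_\ell$ consist of $0$, $1$ and the coordinates of $g_\ell$, so that $|Y_\ell|\le k:=S+2$. We have $b_\ell=\Psi(u)$ for
$$u=b_\ell-\lambda g_\ell/L=b_{\ell-1}+(1-\lambda)g_\ell/L.$$
By (3.1), $E(n,\ell)\le L\max(u-a_{n-1})$. Let $y\in Y_\ell$ be the value of $g_\ell$ at a maximizing coordinate. Then
$$E(n,\ell)\le\min\big\{E(n-1,\ell)-\lambda y,\ \ E(n-1,\ell-1)+(1-\lambda)y\big\}.\tag{B.1}$$
On the boundary, $E(n,0)\le0$ and $E(0,\ell)\le\ell$.

Averaging the two terms of (B.1) with weights $1-\lambda$ and $\lambda$ cancels $y$. Induction and Jensen's inequality then give $E(n,\ell)\le\s\!\!\sqrt{(\ell-\lambda n)^2+\lambda n}$. Hence $E(H,L)\le\sqrt L$, which is the first bound.

*Step 2: a convex majorant.* For $p\in[0,1]$, let $\Gamma_\ell(p)=\sum_{y\in Y_\ell}|p-y|$. Write $\operatorname{cav}$ for the least concave majorant on $[0,1]$. Define $\chi_0=0$ and
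$$\chi_\ell=\operatorname{cav}\Big[\chi_{\ell-1}+\Gamma_\ell-\tfrac12\operatorname{dist}(\cdot,Y_\ell)\Big]-\Gamma_\ell,\qquad F_\ell(x)=\max_{p\in[0,1]}\{px+\chi_\ell(p)\}.$$
These functions are continuous and piecewise linear, and $\chi_\ell(1)=0$. For each $y\in Y_\ell$,
$$\chi_{\ell-1}\le\chi_\ell+\tfrac12|\cdot-y|,\qquad\text{and}\qquad\chi_\ell+|\cdot-y|\ \text{ is concave}.\tag{B.2}$$

We claim that $E(n,\ell)\le F_\ell(\ell-\lambda n)$. This holds on the boundary. For the inductive step, put $x=\ell-\lambda n$ and take $y$ from (B.1). Let $p$ attain $F_\ell(x+\lambda)$, and let $q$ attain $F_{\ell-1}(x+\lambda-1)$.

If $p\le y$, the first term of (B.1) is at most $px+\chi_\ell(p)\le F_\ell(x)$.

Suppose instead that $p>y$. By (B.2), the second term is at most
$$qx+\chi_\ell(q)+\tfrac12|y-q|+(1-\lambda)(y-q).\tag{B.3}$$
If $q\ge y$, this is at most $F_\ell(x)$, because $\lambda\le1/2$.

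If $q<y$, consider the concave function $t\mapsto(x+\lambda)t+\chi_\ell(t)+|t-y|$. By the choice of $p$, its chord over $[y,p]$ has slope at least one. Its chord over $[q,y]$ then has slope at least one as well. This means that
$$yx+\chi_\ell(y)\ge qx+\chi_\ell(q)+(2-\lambda)(y-q).$$
The right side is at least (B.3), so the claim holds.

*Step 3: a martingale.* The value $\operatorname{cav}[f](p)$ equals $\mathbb Ef(q)$ for some two-point random variable $q$ with mean $p$. Unrolling the definition of $\chi_L$ gives a martingale $p_L,p_{L-1},\dots,p_0$ in $[0,1]$ with
$$F_L(0)=\sum_{\ell=1}^L\mathbb E\Big[\Gamma_\ell(p_{\ell-1})-\Gamma_\ell(p_\ell)-\tfrac12\operatorname{dist}(p_{\ell-1},Y_\ell)\Big].$$
The functions $U_\ell(y)=\mathbb E|p_\ell-y|$ on $[0,1]$ are convex and $1$-Lipschitz, and $0\le U_L\le\dots\le U_0\le1$. With $d_\ell=\|U_{\ell-1}-U_\ell\|_\infty$, the $\ell$-th summand is at most
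$$kd_\ell-\tfrac12\,\mathbb E\operatorname{dist}(p_{\ell-1},Y_\ell).$$

*Step 4: counting the positive summands.* Indices with $d_\ell\le1/L$ contribute at most $k$ in total. For a power of two $d\in[1/(2L),1]$, consider the indices that have a positive summand and satisfy $d\le d_\ell<2d$. Their functions $U_{\ell-1}$ are totally ordered, with pairwise distance at least $d$. For each of them, $\mathbb E\operatorname{dist}(p_{\ell-1},Y_\ell)\le4kd$.

Between consecutive points of $Y_\ell$, the function $|p-\cdot|$ lies within $2\operatorname{dist}(p,Y_\ell)$ of its chord. On such an interval, the chord of $U_{\ell-1}$ minus $U_{\ell-1}$ is therefore a concave function with values in $[0,8kd]$. Cut each of its two monotone parts into $800k$ pieces on which it varies by at most $d/100$. On every piece, $U_{\ell-1}$ lies within $d/100$ of its chord over that piece.

Thus $U_{\ell-1}$ is $1600k^2$-simple in the sense of Lemma C.2. That lemma bounds the number of these indices by $(C\log2L)^{O(k^2)}/d$. Each contributes at most $2kd$. Summing over the $O(\log2L)$ values of $d$ gives $E(H,L)\le(C\log2L)^{O(S^2)}$. $\square$

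### B.2 Proof of Proposition 5.3

Run $K=\lceil CS^2AB\iota^2/\epsilon^2\rceil$ episodes, with $\delta=0.1$. Before each episode, let $n=n(s,a,b)$ be the visit counts and $\hat{\mathbb P}$ the empirical kernel.

The method of types gives $\Pr(n\,\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\ge x)\le(n+1)^Se^{-x}$ for each fixed $n$ (Cover and Thomas, 2006). We may thus assume that $n\,\mathrm{KL}\le2S\iota$ throughout. The variational formula for the KL divergence then gives, for every $f$ and every $\beta>0$,
$$\hat{\mathbb P}f\le\beta^{-1}\log\mathbb Pe^{\beta f}+2S\iota/(\beta n).\tag{B.4}$$

Let $\theta=2S\iota/(\epsilon n)$ and $V_{i,H+1}=0$. Put $Q_{i,h}=\max\{0,\,r_i+\hat{\mathbb P}V_{i,h+1}-\theta\}$, which is zero when $n=0$. Let $V_{i,h}(s)$ be the value of the matrix game $Q_{i,h}(s,\cdot,\cdot)$ in which player $i$ maximizes.

By (B.4) with $\beta=\epsilon$ and Jensen's inequality, the maximin strategy satisfies (4.1) with $u=V_{i,h+1}$ and $c=V_{i,h}(s)$. As in Lemma 4.1, the maximin policies have $\mathrm{Gap}\le\varphi_1(s_1)+\epsilon/4$, where
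$$\varphi_h=(H-h+1)/H-V_{1,h}-V_{2,h}.$$

To collect data, each player uses the strategy that holds the other player's $Q$ to its value. By (B.4) with $\beta=1$,
$$\varphi_h(s)\le\mathbb E_{a,b}\min\{1,\ \log\mathbb Pe^{\varphi_{h+1}}+3\theta\}.$$
It follows that $e^{\varphi_h(s)}\le\mathbb E_{a,b}\min\{e,\ \mathbb Pe^{\varphi_{h+1}}+3e\theta\}$. Iterate this along the episode, stopping when the running sum of $\theta$ first exceeds one. We obtain $\varphi_1(s_1)\le10\,\mathbb EX$, where $X=\min\{1,\sum_h\theta(s_h,a_h,b_h)\}$.

If a triple with count $n\ge1$ is visited $m$ times in an episode, then $\min\{1,m/n\}\le2\log((n+m)/n)$. So the values of $X$ sum to $O(S^2AB\iota^2/\epsilon)$ over all episodes. By Lemma C.1, the same holds for their conditional means. Some episode therefore has $\varphi_1(s_1)\le\epsilon/2$, and we return its maximin policies. $\square$

### B.3 Proof of Theorem 5.4

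By symmetry, assume $A\ge B$. Let
$$\Delta=1024\epsilon,\qquad N=\lfloor\min\{B/2,\,H/4,\,1/(8\Delta)\}\rfloor\ge1,\qquad A'=A-N\ge A/2.$$
The game forces player 2 to use different actions in $N$ time windows. In each window she must avoid a hidden threat.

*Dynamics.* Besides the initial state there are two absorbing states, $\top$ and $\bot$, which pay $1/H$ and $0$ per step. Any further states are unreachable.

At the initial state, each joint action has a label $(\rho,\theta)\in[-1,1]^2$. It pays $(2+\rho)/(4H)$. It leads to $\top$ with probability $(1+\theta)/(4H)$ and to $\bot$ with probability $(1-\theta)/(4H)$, and otherwise the state is unchanged.

Whatever the players do, the game is unabsorbed at step $h$ with probability $w_h=(1-1/(2H))^{h-1}\ge1/2$. With $x_h=1-h/H$,
$$V^{\mu,\nu}=\frac12+\frac1{4H}\sum_hw_h\,\mathbb E[\rho+\theta x_h\mid\text{unabsorbed at step }h].\tag{B.5}$$
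We specify each label through the *stage payoff* $\rho+\theta x$.

*Actions.* Let $\xi_j=1/2+j/(2N)$. Player 2 has the actions $(j,\sigma)\in[N]\times\{0,1\}$. Her other actions, if any, always give stage payoff $1$. For each $j$, draw a hidden pair $(a_j,\sigma_j)\in[A']\times\{0,1\}$ uniformly and independently. Player 1 has $N$ *challenges* and $A'$ *probes*. Their stage payoffs against $(j,\sigma)$ are as follows.

- Challenge $i$ gives $x-\xi_j$ if $j<i$, gives $\xi_{j-1}-x$ if $j>i$, and gives $0$ if $j=i$.
- Probe $a$ gives $2\Delta x$ if $(a,\sigma)=(a_j,\sigma_j)$, and gives $0$ otherwise.

The reward function does not depend on the hidden pairs.

Let $j(h)$ be the least $j\ge1$ with $x_h\le\xi_j$. The *safe* action $(j(h),1-\sigma_{j(h)})$ makes every stage payoff at step $h$ nonpositive. Hence $\inf_\nu V^{\hat\mu,\nu}\le1/2$ for every $\hat\mu$.

*A deviation.* At step $h$, let $\mu^\dagger$ play challenge $j(h)$ or probe $a_{j(h)}$, with equal probability. Its stage payoff is always nonnegative.

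For each $j$, fix $\lfloor H/(4N)\rfloor\ge H/(8N)$ steps whose $x_h$ lies in the middle half of $[\xi_{j-1},\xi_j]$. At such a step, $x_h\ge1/2$ and $x_h$ is at distance at least $1/(8N)\ge\Delta$ from both ends of the interval. Every action except the safe one therefore gives $\mu^\dagger$ an expected stage payoff of at least $\Delta/2$.

Let $G_j$ be the probability that $\hat\nu$ plays the safe action against $\mu^\dagger$, conditioned on non-absorption and averaged over the steps fixed for $j$. By (B.5),
$$\mathrm{Gap}\ge\frac\Delta{128}\,Z=8\epsilon Z,\qquad Z=\frac1N\sum_j(1-G_j).$$

*Information.* Suppose that the learner draws at most $KH$ transitions, where $K\le NA'/(256\Delta^2)$. Let $T_j$ count those drawn at the initial state with an action $(j,\cdot)$. At most $N/8$ indices have $T_j>8KH/N$.

Fix $j$ and the other hidden pairs. Modify the learner so that it halts with an arbitrary output instead of exceeding this limit on $T_j$. Let $\mathbb E_0$ refer to the game with the $j$-th threat removed. A transition at the hidden pair has KL divergence
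$$\frac1{4H}\log\frac1{1-4\Delta^2}\le\frac{2\Delta^2}H$$
from that game to the true one, and every other transition has divergence zero.

Given $\hat\nu$ and non-absorption, the law of play against $\mu^\dagger$ does not depend on $\sigma_j$. So $\mathbb E_0G_j$, averaged over $\sigma_j$, is at most $1/2$. Apply the chain rule and Pinsker's inequality, and average over the $2A'$ hidden pairs. For the original learner this gives
$$\mathbb E\big[G_j\mathbb 1\{T_j\le8KH/N\}\big]\le\frac12+\sqrt{\frac{8KH}{2A'N}\cdot\frac{\Delta^2}H}\le\frac58.$$

Consequently $\mathbb EZ\ge1-5/8-1/8=1/4$. Since $Z\le1$, we have $\Pr(Z>1/8)\ge1/7$. In some game, $\mathrm{Gap}>\epsilon$ thus holds with probability greater than $0.1$. Hence $K^*>NA'/(256\Delta^2)$, which is the claimed bound. $\square$

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Ville's inequality and two consequences).** A nonnegative supermartingale that starts at one stays below $e^\iota$ with probability at least $1-e^{-\iota}$. In particular, let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. Then each of the following holds for all $n$ with probability at least $1-e^{-\iota}$:
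$$\sum_{t\le n}X_t\le2\sum_{t\le n}m_t+\iota,\qquad\sum_{t\le n}m_t\le2\sum_{t\le n}X_t+2\iota.$$

These follow from the supermartingales $\exp\sum_t(X_t-2m_t)$ and $\exp\sum_t(m_t/2-X_t)$.

For the next lemma, fix $d\in(0,1]$ and let $\eta=d/100$. A convex function on an interval is *$k$-simple* if at most $k$ interior points, called its *knots*, cut the interval into pieces on each of which the function lies within $\eta$ of its chord. By convexity, the same then holds on every subinterval of a piece. A *chain* is a pointwise totally ordered family of convex $1$-Lipschitz functions whose pairwise sup-distances are at least $d$.

**Lemma C.2.** Let $D\ge d$. On an interval of length at most one, a chain of $k$-simple functions with diameter at most $D$ has at most $(C\log(2/d))^{2k+2}D/d$ members.

*Proof.* Let $\Lambda=\log(2/d)$. We prove a bound $T_kD/d$ by induction on $k$, where $T_{-1}=0$ and $T_k\le C\Lambda^2(T_{k-1}+1)$.

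*Splitting.* Suppose a subchain has diameter at most $D'$, where $D'\ge d$. Suppose also that all its members have at most $k-1$ knots strictly on each side of a common interior point $z$. Every member except the first exceeds its predecessor by at least $d$ on one side of $z$. Assign it to that side, and assign the first member to either side. The members assigned to a side form a chain there, so the subchain has at most $2T_{k-1}D'/d$ members.

*A grid.* Let the interval be $[a,b]$. Take as grid points $a$, $b$, and the points at distance $(b-a)2^{-j}$ from either end, for $1\le j\le\lceil\log_2(1/\eta)\rceil$. There are $O(\Lambda)$ cells. The two end cells have length at most $\eta$. Every other cell is at least its own length away from both $a$ and $b$.

If the knots of a function do not all lie in one open cell, then some interior grid point has at most $k-1$ of them strictly on each side. By splitting, there are $O(\Lambda)T_{k-1}D/d$ such functions.

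Now fix a cell $(p,q)$, and consider the functions whose knots all lie in it. Functions without knots are assigned to an end cell. For $\rho>0$, group the functions according to the values of $\lfloor f/\rho\rfloor$ at $a,p,q,b$. These four values are monotone along the chain, so there are at most $5+4D/\rho$ groups. Two members of a group differ by at most $\rho+\eta$ outside the cell.

For an end cell, take $\rho=\eta$. Members of a group then differ by at most $3\eta<d$ everywhere. So every group is a singleton, and there are $O(D/d)$ functions.

*An interior cell.* Let $l_f$ and $l_f'$ be the lines that extend the chords of $f$ over $[a,p]$ and $[q,b]$. On $[p,q]$, the function $f-l_f$ is nondecreasing from zero, and $f-l_f'$ is nonincreasing to zero. They agree at some point $z_f$, with a common value $\sigma_f\le2$. Hence, on $[p,q]$,
$$0\le\min\{f-l_f,\,f-l'_f\}\le\sigma_f\le\max\{f-l_f,\,f-l'_f\}.\tag{C.1}$$
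Within a group, corresponding lines differ by at most $3\rho$ on the cell.

For the functions with $\sigma_f<d/4$, take $\rho=\eta$. By (C.1) every group is a singleton, so there are $O(D/d)$ such functions.

The remaining functions fall into $O(\Lambda)$ classes $\sigma\le\sigma_f<2\sigma$, with $\sigma\ge d/4$. For such a class take $\rho=\sigma/12$. By (C.1), each group has diameter at most $\min\{D,4\sigma\}$.

Let $z=z_{f_0}$ for one member $f_0$ of a group. Every member $f$ of that group satisfies $|l_f(z)-l_f'(z)|\le6\rho=\sigma/2$. By (C.1), both $(f-l_f)(z)$ and $(f-l'_f)(z)$ are at least $\sigma/2>2\eta$. The chord of $f$ over $[a,z]$ therefore exceeds $f$ at $p$ by
$$\frac{p-a}{z-a}\,(f-l_f)(z)>\eta.$$
So $f$ has a knot in $(a,z)$, and by symmetry it has one in $(z,b)$. Splitting each group at its point $z$ bounds the size of the class by
$$\Big(5+\frac{48D}\sigma\Big)\cdot\frac{2T_{k-1}\min\{D,4\sigma\}}d\le\frac{400\,T_{k-1}D}d.$$
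Summing over cells and classes gives the recursion for $T_k$. $\square$
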